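# THE ASYMPTOTICALLY OPTIMAL OUTPUT DIMENSION FOR C² APPROXIMATION BY PULLBACK METRICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to leading order, how many outputs a map $f:\mathbb R^n\to\mathbb R^N$ needs for the pullback metric $Df^\top Df$ to approximate an arbitrary smooth Riemannian metric, with two derivatives, on compact subsets of $\mathbb R^n$. The answer is
$$N=\Big(\frac{3-\sqrt3}{6}+o(1)\Big)n^2\approx 0.2113\,n^2,$$
both for smooth maps and for tanh networks of unrestricted hidden width. This is less than half the dimension needed for exact smooth isometric embedding. The lower bound is a classical kind of dimension count. To match it, we use free probability to find few directions that determine every curvature tensor, and then glue local solutions on staggered grids. We also show that the same asymptotic gives the least codimension in which the Gauss equations are always solvable.

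## 1 INTRODUCTION

A neural network can define a Riemannian metric by outputting its entries, or by mapping into Euclidean space and pulling back the inner product. The Deep Riemannian Manifolds of Anonymous (n.d.) take the first route and use $n(n+1)/2$ outputs. One reason given for this choice is dimension. Their Section 2.3.1 cites Nash's theorem to assign about $n^2+5n+3$ outputs to the pullback metric, and leaves its universality open.

The right comparison depends on which derivatives must be accurate. The geodesic equation involves first derivatives of the metric. The derivatives of the exponential and logarithmic maps, on which that paper's training procedure rests (its Prop 3.1), involve second derivatives, as does curvature. This makes $C^2$ approximation the natural requirement. Smooth isometric embedding theorems provide it, but they cannot go below $n(n+1)/2$ dimensions (Gromov & Rokhlin, 1970). The low-dimensional embeddings of convex integration do not control second derivatives.

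In this paper, we find the optimal output dimension for $C^2$ approximation on compact subsets of $\mathbb R^n$, up to a factor $1+o(1)$. We first show that about $0.2113\,n^2$ sparse directions suffice to determine a curvature tensor. We then turn these directions into a map that spends one output per direction and $o(n^2)$ outputs on everything else. For large $n$, pullback metrics therefore need fewer outputs than the metric has independent entries.

## 2 PULLBACK METRICS

In this section, we define the optimal output dimension, state the main result, and compare it with earlier bounds. All proofs are in Appendix A.

### 2.1 CONSTRUCTION

Throughout, $n\ge2$. We identify symmetric matrix fields with quadratic differentials, and write $\alpha\beta=\frac12(\alpha\otimes\beta+\beta\otimes\alpha)$ for 1-forms $\alpha,\beta$. The pullback metric of $f:\mathbb R^n\to\mathbb R^N$ is
$$g_f=Df^\top Df=\sum_{a=1}^N df_a^2 .$$

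Let $N(n)$ be the least $N$ with the following property. For every smooth Riemannian metric $g$ on $\mathbb R^n$, every compact $D$ and every $\epsilon>0$, some smooth $f:\mathbb R^n\to\mathbb R^N$ satisfies
$$\|g_f-g\|_{C^2(D)}<\epsilon .$$
For small $\epsilon$, such an $f$ is an immersion near $D$, so $g_f$ is a valid metric there.

Networks with one tanh hidden layer approximate any smooth map in $C^3$ on compact sets (Pinkus, 1999, Theorem 4.1). Hence $N(n)$ does not change if $f$ must be such a network.

### 2.2 THEORETICAL PROPERTIES

Set $\kappa=(3-\sqrt3)/6=\frac12(1-1/\sqrt3)$.

**Theorem 2.1** (Optimal Output Dimension)**.** *As $n\to\infty$, we have $N(n)=(\kappa+o(1))n^2$.*

The lower bound comes from the curvature at a single point.

**Prop 2.2** (Lower Bound)**.** *For every $n$,*
$$N(n)\ \ge\ \frac{n(n+3)}2-\sqrt{2\binom{n+3}4}\ =\ \kappa n^2+O(n).$$

The substance of Theorem 2.1 is that this pointwise obstruction is, to leading order, the only one. The upper bound also carries over to the exponential map and its Jacobians.

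**Corollary 2.3** (Exponential Map Sensitivities)**.** *Let $g$ be a smooth metric on $\mathbb R^n$, and let $X$ be a compact set of initial conditions $(x,v)$ whose geodesics exist up to time $1$. There are tanh networks with $N(n)$ outputs whose pullback metrics give $\exp_x(v)$, $D_x\exp_x(v)$ and $D_v\exp_x(v)$ to any prescribed uniform accuracy on $X$.*

### 2.3 COMPARISON WITH OTHER METRICS

| Representation | Outputs |
|---|---|
| Pullback, as estimated in Anonymous (n.d.) | $n^2+5n+3$ |
| Pullback by smooth isometric embedding (Gromov, 1986; Günther, 1990) | $\frac12n^2+O(n)$ |
| Deep Riemannian Manifold, or the $A^\top A$ metric | $\frac12n(n+1)$ |
| Pullback, optimal for $C^2$ approximation (Theorem 2.1) | $(0.2113\ldots+o(1))\,n^2$ |

The quadratic cost is due to second derivatives. Lemmas A.3 and A.4 show along the way that $8n$ outputs suffice for $C^1$ approximation.

## 3 DETERMINING CURVATURE FROM FEW DIRECTIONS

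Let $\mathcal S_n$ be the space of symmetric matrices. Let $\mathcal K_n$ be the space of algebraic curvature tensors, defined by
$$R_{ijkl}=-R_{jikl}=R_{klij},\qquad R_{ijkl}+R_{iklj}+R_{iljk}=0 .$$
A tensor $R\in\mathcal K_n$ is determined by the values $R(x,z,x,z)$. The Kulkarni–Nomizu product of $A,B\in\mathcal S_n$ is the curvature tensor
$$(A\wedge B)_{ijkl}=A_{ik}B_{jl}+A_{jl}B_{ik}-A_{il}B_{jk}-A_{jk}B_{il}.$$
For $\xi\in\mathbb R^n$ we write $\xi^2=\xi\xi^\top$.

We call $\xi_1,\dots,\xi_k$ a *determining set* if $R=0$ is the only curvature tensor with $R(\xi_a,\cdot,\xi_a,\cdot)=0$ for all $a$. By duality, this holds exactly when the linear map
$$\mathcal S_n^k\to\mathcal K_n,\qquad (H_a)\mapsto\sum_a\xi_a^2\wedge H_a \tag{1}$$
is onto. The set is *$s$-sparse* if each $\xi_a$ has at most $s$ nonzero coordinates.

**Theorem 3.1** (Small Determining Sets)**.** *For every $\delta\in(0,1)$ and all sufficiently large $n$, there is a $\lfloor\delta n\rfloor$-sparse determining set in $\mathbb Z^n$ of size at most $(\kappa+\delta)n^2$.*

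The constant comes from the three ways of pairing four indices. If the $\xi_a^2$ span a fraction $c$ of $\mathcal S_n$, each pairing leaves a fraction $(1-c)^2$ of all tensors undetected. An undetected curvature tensor gives a linear relation among these three subspaces. We construct directions for which the subspaces are asymptotically free, so almost no relations survive once $3(1-c)^2\le1$.

The Gauss equations say that a submanifold of Euclidean space with codimension $k$ has curvature
$$R=\tfrac12\sum_{a=1}^kH_a\wedge H_a, \tag{2}$$
where the $H_a\in\mathcal S_n$ are the components of its second fundamental form.

**Corollary 3.2** (Solvability of the Gauss Equations)**.** *The least $k$ for which Equation 2 has a real solution for every $R\in\mathcal K_n$ is $(\kappa+o(1))n^2$.*

## 4 FROM DIRECTIONS TO MAPS

Solving Equation 2 at every point does not produce a map, because a second fundamental form must also satisfy differential equations. Our next result shows that, for approximation, these cost few extra outputs.

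**Theorem 4.1** (Realization)**.** *If $\mathbb Z^n$ contains an $s$-sparse determining set of size $k$, then*
$$N(n)\le k+2n(s+8).$$

Theorems 3.1 and 4.1 give $N(n)\le(\kappa+3\delta)n^2+16n$ for each $\delta$ and all large $n$. With Prop 2.2, this proves Theorem 2.1.

The construction assigns $n$ local coordinate functions to each vertex of a fine grid and averages the resulting metrics. As many as $n+1$ vertices contribute at one point, so a direct average would involve $n(n+1)$ functions there. We arrange for neighboring vertices to share almost all of their functions. A first use of this idea leaves an error that is small enough to treat linearly. A second use removes that error, up to multiples of the $\xi_a^2$. Each such multiple then costs one output.

## 5 DISCUSSION

**Computational Cost.** We count outputs only. Our maps oscillate rapidly, and we give no bound on hidden width, weight size or the rate of the $o(1)$ term. The result does not address the training instability of pullback metrics reported in Anonymous (n.d.).

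**Scope of the Lower Bound.** Prop 2.2 concerns $C^2$ approximation of the metric. We do not claim that Corollary 2.3 alone requires quadratically many outputs.

**Other Settings.** We work on compact subsets of $\mathbb R^n$. We leave open the optimal constant for general closed manifolds, and for $C^r$ approximation with finite $r\ge3$.

## 6 RELATED WORK

**Isometric Embeddings.** Gromov (1986) and Günther (1990) reduced the dimension in the smooth theorem of Nash (1956) to $n^2/2+O(n)$. To our knowledge, this was also the best leading constant available for $N(n)$. Convex integration gives exact immersions of class $C^{1,\alpha}$ with $\alpha<1$ (Källén, 1978; Cao et al., 2026; Inauen, 2026), which does not yield uniform approximation of curvature. We take from this literature the spirals of Nash (1954) and the absorption of errors into symmetric gradients, as in Lewicka (2022) and Inauen (2026).

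**The Gauss Equations.** Dimension counts like Prop 2.2 are classical. Berger et al. (1983) proved solvability of Equation 2 for $k\ge\binom{n-1}2+2$, and the device of linearizing at a flat solution comes from that line of work. The general rank bound of Barvinok (1995) for semidefinite programs gives $k\le n^2/\sqrt6\approx0.408\,n^2$. Corollary 3.2 improves both for large $n$ and has the optimal constant.

**Random Matrices and Gluing.** Ambainis et al. (2012) studied spectra of sums of random product states. The limit in Lemma A.1 is a mixture of classical and free independence in the sense of Speicher & Wysoczański (2016), for which Charlesworth & Collins (2021) gave tensor models. Staggered grids go back at least to Kolmogorov (1957). The local solution in Lemma A.5 is a version of the Cesàro–Volterra formula from elasticity.

## 7 CONCLUSION

We have shown that $(\kappa+o(1))n^2$ outputs are necessary and sufficient for pullback metrics to be universal in $C^2$ on compact subsets of $\mathbb R^n$. To leading order, approximating a metric and its curvature on a whole region costs no more than solving the Gauss equations at one point.

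## REFERENCES

A. Ambainis, A. Harrow, and M. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. *Comm. Math. Phys.*, 310, 2012.

Anonymous. Learning complex geometric structures from data with deep Riemannian manifolds. Manuscript under double-blind review, n.d.

I. Bárány, S. Shlosman, and A. Szűcs. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.*, 23, 1981.

A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13, 1995.

E. Berger, R. Bryant, and P. Griffiths. The Gauss equations and rigidity of isometric embeddings. *Duke Math. J.*, 50, 1983.

W. Cao, J. Hirsch, D. Inauen, and M. Lewicka. Full flexibility of the Monge–Ampère system in codimension $d_*-d+1$. arXiv:2603.28909, 2026.

I. Charlesworth and B. Collins. Matrix models for ε-free independence. *Arch. Math.*, 116, 2021.

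M. Gromov. *Partial Differential Relations*. Springer, 1986.

M. Gromov and V. Rokhlin. Embeddings and immersions in Riemannian geometry. *Russian Math. Surveys*, 25, 1970.

M. Günther. Isometric embeddings of Riemannian manifolds. In *Proc. ICM Kyoto*, 1990.

D. Inauen. Flexibility of codimension one $C^{1,\theta}$ isometric immersions. arXiv:2603.08382, 2026.

A. Källén. Isometric embedding of a smooth compact manifold with a metric of low regularity. *Ark. Mat.*, 16, 1978.

A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114, 1957.

M. Lewicka. The Monge–Ampère system: convex integration in arbitrary dimension and codimension. arXiv:2210.04363, 2022.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 60, 1954.

J. Nash. The imbedding problem for Riemannian manifolds. *Ann. of Math.*, 63, 1956.

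A. Nica and R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

R. Speicher and J. Wysoczański. Mixtures of classical and free independence. *Arch. Math.*, 107, 2016.

D. Voiculescu, K. Dykema, and A. Nica. *Free Random Variables*. AMS, 1992.

## A STATEMENTS WITH PROOFS

### A.1 THE LOWER BOUND

*Proof of Prop 2.2.* Let $k=N(n)-n\ge0$ and $n_*=n(n+1)/2$. We may assume $k\le n_*$, since otherwise the bound holds.

Every $R\in\mathcal K_n$ is the curvature at $0$ of a metric $g$ with $g(0)=I$. If $g_f\to g$ in $C^2$ near $0$, then the curvature of $g_f$ at $0$, written in the orthonormal frame $g_f(0)^{-1/2}$, tends to $R$. So the tensors of the form in Equation 2 are dense in $\mathcal K_n$.

The right side of Equation 2 is a linear function of $\sum_aH_a\otimes H_a$, a symmetric $n_*\times n_*$ matrix of rank at most $k$. These tensors therefore form a semialgebraic set of dimension at most $\binom{n_*+1}2-\binom{n_*-k+1}2$. A dense semialgebraic set has full dimension, and
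$$\dim\mathcal K_n=\frac{n^2(n^2-1)}{12}=\binom{n_*+1}2-\binom{n+3}4 .$$
Hence $(n_*-k)^2\le2\binom{n+3}4$, which rearranges to the claim. □

### A.2 DETERMINING SETS

Let $c=2\kappa=1-1/\sqrt3$ and let $b$ be a positive integer. For each pair $e=\{p<q\}\subset\{1,2,3,4\}$, take vectors $u_{e,a},v_{e,a}\in\mathbb R^b$ for $1\le a\le\lceil cb^2\rceil$. Let $Z_e\subset(\mathbb R^b)^{\otimes4}$ consist of the tensors whose contraction with every $u_{e,a}\otimes v_{e,a}$, in factors $p$ and $q$, vanishes. Define
$$Y=\{(t_1,t_2,t_3):\ t_1+t_2+t_3=0,\ \ t_1\in Z_{12}\cap Z_{34},\ \ t_2\in Z_{13}\cap Z_{24},\ \ t_3\in Z_{14}\cap Z_{23}\}.$$

**Lemma A.1** (Four Blocks)**.** *There are numbers $\epsilon_b\to0$ such that $\dim Y\le\epsilon_bb^4$ for all choices of vectors outside the zero set of a nonzero polynomial.*

*Proof.* The space $Y$ is the kernel of a matrix whose entries are integer polynomials in the coordinates of the vectors. By considering a largest nonvanishing minor, it suffices to find one choice of *complex* vectors with $\dim_{\mathbb C}Y=o(b^4)$.

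Choose all coordinates independently and uniformly on the unit circle. Let $\Pi(u)=\bar u\bar u^*/b$, a rank one projection. Let
$$W_e=\sum_a\Pi(u_{e,a})\otimes\Pi(v_{e,a})$$
act on the two factors in $e$, and as the identity on the other two. Then $W_e\succeq0$ and $\ker W_e=Z_e$. Put
$$A_1=W_{12}+W_{34},\quad A_2=W_{13}+W_{24},\quad A_3=W_{14}+W_{23},\quad M=\begin{pmatrix}A_1+A_3&A_3\\A_3&A_2+A_3\end{pmatrix}.$$
The quadratic form of $M$ at $(t_1,t_2)$ is $\sum_i\langle A_it_i,t_i\rangle$, where $t_3=-t_1-t_2$. Thus $\ker M\cong Y$.

*Moments.* Expand $\mathbb E\,b^{-4}\operatorname{tr}(W_{e_1}\cdots W_{e_r})$ as a sum over $a_1,\dots,a_r$. Group the terms by the partition $\pi$ of $\{1,\dots,r\}$ that records equality of the pairs $(e_i,a_i)$. Each part of $\pi$ has a label $e$, and $\pi$ occurs $(1+o(1))(cb^2)^{|\pi|}$ times.

Each term is a product of four independent normalized traces, one per factor. Let $\pi_p$ consist of the parts whose label contains $p$, and let $r_p$ be their total size. The expected normalized trace in factor $p$ is
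$$b^{-|\pi_p|}\big(\mathbf 1[\pi_p\text{ is noncrossing}]+O(1/b)\big). \tag{3}$$
This is the usual Marchenko–Pastur count, and is trivial for $r_p=0$. Otherwise the normalized trace is $b^{-r_p-1}$ times a sum over closed walks of length $2r_p$ alternating between coordinates and parts. A walk has expectation $1$ if it uses each edge equally often in both directions, and $0$ otherwise. A contributing walk thus has at most $r_p+1$ vertices, with equality only for a doubly traversed tree. Up to renaming coordinates, there is one such tree if $\pi_p$ is noncrossing and none otherwise. This gives Equation 3.

Since $\sum_p|\pi_p|=2|\pi|$, the moment converges to
$$\sum_\pi c^{|\pi|}, \tag{4}$$
summed over partitions into parts of constant label in which two parts may cross only if their labels are disjoint.

*Freeness.* Give the two labels occurring in $A_i$ the color $i$. In Equation 4, parts that cross have the same color. Merging the parts in each connected component of the crossing relation gives a noncrossing partition with monochromatic parts, and the sum factors over these components. So the limiting mixed free cumulants of $A_1,A_2,A_3$ vanish, which is equivalent to freeness (Nica & Speicher, 2006, Lecture 11).

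By Equation 4, each $W_e$ has the free Poisson limit law of rate $c$. This law has compact support in $[0,\infty)$ and an atom of mass $1-c$ at $0$. The two summands of $A_i$ are independent and act on different factors. Hence the limit law of $A_i$ is the classical convolution of two such laws, and its atom at $0$ has mass $(1-c)^2=1/3$.

The limiting moments are therefore those of three free, bounded, positive operators in a von Neumann algebra with faithful trace $\tau$. Their kernel projections $P_1,P_2,P_3$ have trace $1/3$.

*The kernel.* For free projections $P$ and $P'$, the projection onto the intersection of their ranges has trace $\max(0,\tau P+\tau P'-1)$ (Voiculescu et al., 1992). Suppose $(t_1,t_2)$ lies in the kernel of the limit of $M$. Then $t_1+t_2$ lies in the ranges of both $P_3$ and $P_1\vee P_2$. These are free and their traces sum to at most $1$, so $t_1+t_2=0$. Now $t_1$ lies in the ranges of $P_1$ and $P_2$, so $t_1=t_2=0$.

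Thus the limit law of $M$ has no atom at $0$. It is compactly supported, so convergence of moments implies weak convergence of the expected spectral measures. The portmanteau theorem gives $\mathbb E\dim\ker M=o(b^4)$. □

Say that $\xi$ *misses* $R$ if $R(\xi,\cdot,\xi,\cdot)=0$. The next lemma disposes of a small space of missed tensors.

**Lemma A.2** (Completion)**.** *Let $K\subset\mathcal K_n$ be a subspace, let $2\le s\le n$, and put $\theta=\frac{s(s-1)}{n(n-1)}$ and $t=\lceil\sqrt{2\dim K}/\theta\rceil$. There are $t$ vectors in $\mathbb Z^n$, each $s$-sparse, such that no nonzero $R\in K$ is missed by all of them.*

*Proof.* The property is open and unchanged by rescaling the vectors, so real $s$-sparse vectors suffice. Suppose there are none. Draw $\xi_1,\dots,\xi_{t+2}$ independently, each with a uniformly random support of size $s$ and Gaussian entries on that support.

For each pair $\{i,j\}$, use Gaussian elimination to choose a nonzero $R^{ij}\in K$ that is missed by the other $t$ vectors and depends only on them. The polynomial $R^{ij}(x,z,x,z)$ is nonzero, and each of its monomials involves at most two coordinates of $x$ and two of $z$. So with probability at least $\theta^2$ we have $R^{ij}(\xi_i,\xi_j,\xi_i,\xi_j)\ne0$. Call the pair *good* in that case.

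Every other pair $\{i',j'\}$ has an index outside $\{i,j\}$, so $R^{ij}(\xi_{i'},\xi_{j'},\xi_{i'},\xi_{j'})=0$. Hence the tensors belonging to good pairs are linearly independent. Their expected number is at least $\theta^2\binom{t+2}2>\dim K$, a contradiction. □

*Proof of Theorem 3.1.* Split the coordinates into $L=\lfloor n/b\rfloor$ blocks of size $b$ and fewer than $b$ leftover coordinates. For each pair of blocks $p<q$, choose $\lceil cb^2\rceil$ pairs of vectors, with $u_{pq,a}$ supported in block $p$ and $v_{pq,a}$ in block $q$. A finite product of nonzero polynomials is nonzero at some integer point. We can therefore choose integer vectors for which the bound of Lemma A.1 holds on every four blocks.

Take all the sums $u_{pq,a}+v_{pq,a}$, along with the vectors $e_i$ and $e_i+e_j$ for $i,j$ in a common block. These vectors are $2b$-sparse, and their number is at most
$$\binom L2(cb^2+1)+nb\le\Big(\kappa+\frac1{2b^2}+\frac bn\Big)n^2 .$$

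Let $K$ be the space of curvature tensors missed by all of them. For $R\in K$, define
$$B(x,y;z,w)=R(x,z,y,w)+R(y,z,x,w).$$
This tensor determines $R$. It is symmetric within each pair of arguments and under exchange of the two pairs, and it satisfies
$$B(x,y;z,w)+B(x,z;y,w)+B(x,w;y,z)=0. \tag{5}$$
By polarization, $B(x,y;\cdot,\cdot)=0$ when $x$ and $y$ are supported in the same block. It follows that $B(u_{pq,a},v_{pq,a};\cdot,\cdot)=0$.

When $x,y,z,w$ range over four distinct blocks, the three terms of Equation 5 thus form an element of the corresponding space $Y$. That element determines all components of $B$ with one index in each of the four blocks. At most $10bn^3$ components do not have their indices in four distinct blocks. Consequently
$$\dim K\le\binom L4\epsilon_bb^4+10bn^3\le(\epsilon_b+10b/n)\,n^4 .$$

Apply Lemma A.2 with $s=\lfloor\delta n\rfloor$. For large $n$ we have $\theta\ge\delta^2/2$, so at most $1+2\delta^{-2}\sqrt{2(\epsilon_b+10b/n)}\,n^2$ further vectors complete a determining set. Taking first $b$ and then $n$ large proves the theorem. □

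*Proof of Corollary 3.2.* The lower bound is in the proof of Prop 2.2. For the upper bound, take a determining set from Theorem 3.1. The map $(H_a)\mapsto\frac12\sum_aH_a\wedge H_a$ vanishes at $H_a=\xi_a^2$, and its derivative there is the surjection in Equation 1. So its image contains a neighborhood of $0$. By homogeneity, the image is all of $\mathcal K_n$. □

### A.3 GLUING

A symmetric matrix field has *overlap at most $m$* if it is a locally finite sum $\sum_i\rho_i\,d\psi_i^2$, where $\rho_i\ge0$ and $\psi_i$ are smooth and no point lies in more than $m$ of the supports of the $\rho_i$. Overlap is subadditive.

**Lemma A.3** (Sharing Outputs)**.** *Let $Q\subset\mathbb R^n$ be a closed cube. A field of overlap at most $m$ is a limit in $C^2(Q)$ of fields $g_f$ with $f:\mathbb R^n\to\mathbb R^{2(m+n)}$ smooth.*

*Proof.* Let $\Delta$ be the simplex of probability vectors on $M=m+n$ colors. We use the following result of Bárány et al. (1981): the space of $r$-tuples of points of $\Delta$ with pairwise disjoint supports is $(M-1-r)$-connected. In particular, it is $(n-1)$-connected for $r\le m$.

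Keep the finitely many terms for which $F_i=Q\cap\operatorname{supp}\rho_i$ is nonempty. Triangulate $Q$ so finely that each closed vertex star meets at most $m$ of the $F_i$. For a simplex $\sigma$, let $I(\sigma)$ be the set of $i$ for which $F_i$ meets a simplex containing $\sigma$. Then $|I(\sigma)|\le m$, and $I(\sigma)\subset I(\sigma')$ whenever $\sigma'$ is a face of $\sigma$.

By induction on $\dim\sigma$, we construct continuous maps $w_i:\sigma\to\Delta$ for $i\in I(\sigma)$, compatible with restriction to faces, whose values have disjoint supports at every point. At a vertex, assign distinct colors. On a higher simplex, the maps are already defined on the boundary, and they extend by $(n-1)$-connectedness.

Each $w_i$ is now defined and continuous on $F_i$. The compact sets $F_{i,c}=\{x\in F_i:w_i(x)_c\ge1/M\}$ cover $F_i$, and for a fixed color $c$ they are pairwise disjoint. So there are smooth functions $\beta_{i,c}$, with disjoint supports for fixed $c$, such that $\sum_c\beta_{i,c}^2=1$ near $F_i$. For $\eta,\mu>0$, define $f:\mathbb R^n\to\mathbb C^M$ by
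$$a_{i,c}=\beta_{i,c}\sqrt{\rho_i+\eta},\qquad f_c=\mu^{-1}\sum_ia_{i,c}\,e^{\sqrt{-1}\,\mu\psi_i}.$$
On $Q$ we have
$$g_f=\sum_i\rho_i\,d\psi_i^2+\eta\sum_{i,c}\beta_{i,c}^2\,d\psi_i^2+\mu^{-2}\sum_{i,c}da_{i,c}^2 .$$
Take $\eta$ small and then $\mu$ large. □

The next two lemmas share the following tools.

**Partition of Unity.** In the Freudenthal triangulation of $\mathbb R^n$, the vertices of each top simplex form a path of $n$ edges in $\mathbb Z^n$. Take a smooth nonnegative function supported in the open star of $0$ and positive wherever the barycentric coordinate of $0$ is at least $1/(n+1)$. Translating and normalizing gives $\chi_v=\chi_0(\cdot-v)$, for $v\in\mathbb Z^n$, with $\sum_v\chi_v^2=1$. The vertices whose supports contain a given point lie on one such path.

Call a family of smooth functions $(\psi_{j,v})$, with $1\le j\le n$, *$q$-staggered* if at most $q$ of the $n$ functions change along any edge of $\mathbb Z^n$. Collecting terms with the same function shows that, for any $h>0$,
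$$\sum_v\chi_v(x/h)^2\sum_jd\psi_{j,v}^2\quad\text{has overlap at most }n(q+1). \tag{6}$$

**Anchors.** Given a finite index set, identify it with $\{0,\dots,L-1\}$. Let $z_p(v)$ be obtained by rounding each coordinate of $v$ down to the nearest integer congruent to $p$ modulo $L$. At scale $h\le1$, we call $hz_p(v)$ the $p$-th *anchor* of $v$. Along an edge of $\mathbb Z^n$, exactly one anchor moves.

The closed ball $\Omega_v$ of radius $L\sqrt n\,h$ about $hv$ contains all anchors of $v$ and the support of $\chi_v(\cdot/h)$. From now on, a field is $O(h^r)$ if for every $i\ge0$ its derivatives of order $i$ are bounded by $C_ih^{r-i}$, with $C_i$ independent of $h$ and $v$. For fields attached to a vertex $v$, this is required only on $\Omega_v$. Averaging such fields with weights $\chi_v(\cdot/h)^2$ preserves the estimate.

**Primitives.** For a 1-form $\alpha$, let $\mathcal P_z\alpha(x)$ be its integral along the segment from $z$ to $x$. The Poincaré homotopy formula reads
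$$(\alpha-d\mathcal P_z\alpha)(x)=\int_0^1t\,\iota_{x-z}\,d\alpha\big(z+t(x-z)\big)\,dt .$$
Hence, for $z\in\Omega_v$,
$$d\alpha=O(h^r)\quad\Longrightarrow\quad d\mathcal P_z\alpha=\alpha+O(h^{r+1}). \tag{7}$$
For each index $j\le n$, we also fix an index $j'\ne j$.

**Lemma A.4** (First Approximation)**.** *Let $A$ be a smooth metric on $\mathbb R^n$ that is constant outside a compact set. For $0<h\le1$, there is a field $G_h$ of overlap at most $3n$ with $A-G_h=O(h^2)$.*

*Proof.* The rows of $A^{1/2}$ give 1-forms with $A=\sum_j\omega_j^2$. Their Levi-Civita connection forms satisfy
$$d\omega_j=\sum_l\Gamma_{jl}\wedge\omega_l,\qquad\Gamma_{jl}=-\Gamma_{lj},$$
where $\wedge$ between forms is the exterior product. All these forms have bounded derivatives of every order.

Use one anchor $x_{jl}$ for each unordered pair $\{j,l\}$. At a vertex $v$, set $T_{jj}=0$ and
$$T_{jl}(x)=\Gamma_{jl}|_{x_{jl}}(x-x_{jl}),\qquad\alpha_j=\omega_j-\sum_lT_{jl}\,\omega_l,\qquad\psi_{j,v}=\mathcal P_{x_{jj'}}\alpha_j .$$
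The matrix $T$ is antisymmetric and $O(h)$, so $\sum_j\alpha_j^2=A+O(h^2)$. Also
$$d\alpha_j=\sum_l(\Gamma_{jl}-dT_{jl})\wedge\omega_l-\sum_lT_{jl}\,d\omega_l=O(h).$$
By Equation 7, $\sum_jd\psi_{j,v}^2=A+O(h^2)$.

The anchor $x_{jl}$ affects only $\psi_{j,v}$ and $\psi_{l,v}$, so the family is $2$-staggered. Take $G_h$ to be the sum in Equation 6. □

**Lemma A.5** (Linear Correction)**.** *Let $\xi_1,\dots,\xi_k$ be an $s$-sparse determining set. Let $E(y)$ be a symmetric matrix field on $\mathbb R^n$ that is bounded along with each of its derivatives. At every scale $0<\lambda\le1$, there are functions $\phi_a=O(\lambda^2)$ and an $(s+2)$-staggered family $V_{j,v}=O(1)$ with*
$$E=\sum_a\phi_a\,\xi_a^2+2\sum_v\chi_v(y/\lambda)^2\sum_jdy_j\,dV_{j,v}+O(\lambda^3).$$
*The constants depend only on $n$, the $\xi_a$ and the bounds on $E$ and its derivatives.*

*Proof.* For a symmetric matrix field $S$, define
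$$\theta_j(S)=\sum_lS_{jl}\,dy_l,\qquad\Gamma_{jl}(S)=\sum_i(\partial_jS_{li}-\partial_lS_{ji})\,dy_i .$$
Direct differentiation gives
$$d\theta_j(S)=\sum_l\Gamma_{jl}(S)\wedge dy_l,\qquad d\Gamma_{jl}(S)=\sum_{m<i}\mathcal R(S)_{jlmi}\,dy_m\wedge dy_i,$$
where
$$\mathcal R(S)_{jlmi}=\partial_j\partial_mS_{li}+\partial_l\partial_iS_{jm}-\partial_j\partial_iS_{lm}-\partial_l\partial_mS_{ji}.$$
The field $\mathcal R(S)$ takes values in $\mathcal K_n$, and $\mathcal R(\phi\,\xi^2)=\xi^2\wedge D^2\phi$. A fixed linear right inverse of Equation 1 gives fields $H_a(y)$, bounded along with each derivative, such that $\mathcal R(E)=\sum_a\xi_a^2\wedge H_a$.

At scale $\lambda$, use an anchor $y_{jl}$ for each unordered pair $\{j,l\}$, and an anchor $y_p$ for each triple $p=(a,i,m)$ with $a\le k$ and $i,m\le n$. At a vertex $v$, put
$$\phi_{p,v}(y)=\tfrac12H_a(y_p)_{im}\,(y-y_p)_i\,(y-y_p)_m,\qquad S=E-\sum_{p=(a,i,m)}\phi_{p,v}\,\xi_a^2 .$$
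For fixed $a$, the Hessians of the $\phi_{p,v}$ sum to $H_a(y)+O(\lambda)$. Hence $\mathcal R(S)=O(\lambda)$. Now set $T_{jj}=0$ and
$$T_{jl}=\mathcal P_{y_{jl}}\Gamma_{jl}(S),\qquad\alpha_j=\theta_j(S)-\sum_lT_{jl}\,dy_l,\qquad V_{j,v}=\tfrac12\mathcal P_{y_{jj'}}\alpha_j .$$
All of these are $O(1)$. Equation 7 gives $dT_{jl}=\Gamma_{jl}(S)+O(\lambda^2)$, so $d\alpha_j=O(\lambda^2)$. A second application gives $2\,dV_{j,v}=\alpha_j+O(\lambda^3)$. Since $T$ is antisymmetric, $\sum_jdy_j\,\alpha_j=S$. Therefore
$$E=\sum_{p=(a,i,m)}\phi_{p,v}\,\xi_a^2+2\sum_jdy_j\,dV_{j,v}+O(\lambda^3)\quad\text{on }\Omega_v .$$
Averaging yields the stated identity, with $\phi_a=\sum_v\chi_v(y/\lambda)^2\sum_{i,m}\phi_{(a,i,m),v}$.

It remains to count the functions that each anchor affects. The anchor $y_{jl}$ affects only $V_{j,v}$ and $V_{l,v}$. For $p=(a,i,m)$, suppose $j\notin\operatorname{supp}\xi_a\cup\{i,m\}$. Then $\phi_{p,v}\xi_a^2$ has zero $j$-th row and zero derivative in direction $j$. It contributes nothing to $\theta_j(S)$ or to any $\Gamma_{jl}(S)$, so $V_{j,v}$ does not depend on $y_p$. Each anchor thus affects at most $s+2$ functions. □

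### A.4 THE UPPER BOUND

*Proof of Theorem 4.1.* Let $Q$ be a closed cube containing $D$. We may modify $g$ away from $Q$ and multiply it by a positive constant. So assume that $g\succeq2I$ and that $g$ is constant outside a compact set.

*Step 1: linearization.* Lemma A.4, applied to $g-I$, gives the identity of matrix fields
$$g(x)=G_h(x)+I+h^2E_h(x/h). \tag{8}$$
Here $E_h$ and each of its derivatives are bounded uniformly in $h$. Apply Lemma A.5 to $E_h$ in the variable $y=x/h$. All resulting constants are independent of $h$. We take $\lambda$ small enough that $|\phi_a|\le1$.

*Step 2: one output per direction.* Let $r_a(y)=\xi_a\cdot y+\vartheta_a$. For almost every choice of the phases $\vartheta_a$, no point satisfies $r_a\in\pi\mathbb Z$ for $n+1$ different indices. Indeed, for any $n+1$ indices, the bad phases lie in countably many proper affine subspaces of $\mathbb R^{n+1}$. Fix a good choice.

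Let $\zeta:\mathbb R\to[0,1]$ be smooth, $\pi$-periodic, equal to $1$ near $\pi\mathbb Z$, and supported close to $\pi\mathbb Z$. Because the $\xi_a$ are integer vectors, the functions $\zeta(r_a)$ are $2\pi$-periodic in each coordinate. By compactness, if the support of $\zeta$ is narrow enough, no point lies in more than $n$ of their supports.

For $t\ge1$, define the smooth functions
$$w_a=\frac{(\phi_a+2)(1-\zeta(r_a))}{2\sin r_a},\qquad\rho_a=(\phi_a+2)\,\zeta(r_a)\ge0,$$
$$u_a=t\sin r_a+\frac{w_a}t,\qquad U_a=w_a\cos r_a+\frac{t^2}8\sin2r_a .$$
Since $dr_a^2=\xi_a^2$, expanding the square gives
$$du_a^2=\Big(2w_a\sin r_a+\frac{t^2}2\Big)\xi_a^2+2\,dr_a\,dU_a+t^{-2}dw_a^2 .$$
Equivalently,
$$\phi_a\,\xi_a^2=du_a^2+\rho_a\,\xi_a^2-2\,dr_a\,dU_a-\Big(2+\frac{t^2}2\Big)\xi_a^2-t^{-2}dw_a^2 .$$

Put $\tilde V_{j,v}=V_{j,v}-\sum_a(\xi_a)_jU_a$. The subtracted function does not depend on $v$, so this family is still $(s+2)$-staggered. Substituting into Lemma A.5 gives
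$$E_h=\sum_adu_a^2+\sum_a\rho_a\,\xi_a^2+2\sum_v\chi_v(y/\lambda)^2\sum_jdy_j\,d\tilde V_{j,v}+B_t+\mathcal E . \tag{9}$$
Here $B_t=-(2+t^2/2)\sum_a\xi_a^2$ is a constant matrix. Since $w_a$ does not depend on $t$, the remainder satisfies
$$\|\mathcal E\|_{C^2(\mathbb R^n)}\le C\lambda+C(\lambda)\,t^{-2},$$
with constants independent of $h$ and $t$.

*Step 3: assembly.* Return to the variable $x$ and set
$$f_a(x)=h^2u_a(x/h),\qquad\psi_{j,v}(x)=x_j+h^3\tilde V_{j,v}(x/h),$$
$$G=G_h+\sum_ah^2\rho_a(x/h)\,\big(d(\xi_a\cdot x)\big)^2+\sum_v\chi_v\Big(\frac x{h\lambda}\Big)^2\sum_jd\psi_{j,v}^2 .$$
The three summands of $G$ have overlap at most $3n$, $n$ and $n(s+3)$. So $G$ has overlap at most $n(s+7)$. By Equations 8 and 9,
$$g-\sum_adf_a^2-G=h^2B_t+h^2\mathcal E(x/h)-h^4F(x/h),$$
where $F=\sum_v\chi_v(y/\lambda)^2\sum_jd\tilde V_{j,v}^2$ has $C^2$ norm at most $C(\lambda,t)$, independently of $h$. The $C^2$ norm of the right side in $x$ is therefore at most
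$$C\lambda+C(\lambda)\,t^{-2}+C'(\lambda,t)\,h^2 .$$

Choose $\lambda$ small, then $t$ large, then $h$ small, so that this is below $\epsilon/2$. Lemma A.3 gives a map $\tilde f$ into $\mathbb R^{2n(s+8)}$ with $\|g_{\tilde f}-G\|_{C^2(Q)}<\epsilon/2$. The map $f=(f_1,\dots,f_k,\tilde f)$ has $k+2n(s+8)$ outputs and satisfies $\|g_f-g\|_{C^2(Q)}<\epsilon$. □

*Proof of Corollary 2.3.* Choose a compact $D$ whose interior contains all the geodesics in question, and networks whose pullback metrics converge to $g$ in $C^2(D)$. Their Christoffel symbols converge in $C^1(D)$. So the coefficients of the geodesic equation and of its variational equation converge uniformly near the trajectories. Continuous dependence of solutions on the coefficients gives the claim. □
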